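# The Sample Variance from a Gamma Parent Distribution as a Generalized Gamma Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample variance $S^2$ from a gamma parent of order $\alpha$ is shown to be a generalized gamma convolution for every sample size $n$ if and only if $\alpha\le 1$. For these orders, which include the exponential parent, all non-negative linear combinations of the sample mean and $S^2$ are generalized gamma convolutions, and hence infinitely divisible, self-decomposable and unimodal. The proof follows a tridiagonal system of Laplace transforms along the heat flow. For $n\ge4$ the property fails as soon as $\alpha>1+3/n$. For $1<\alpha<5/2$ and all large $n$ the sample variance is not even infinitely divisible, although the sum of squares always is.

## 1 Introduction

Work on the sample variance from a gamma parent goes back to Craig (1929) and Pearson (1929). Its exact cdf was found by Royen (2007a), as a series whose leading term is the cdf of the sum of squares. For an exponential parent he also represented the sample standard deviation by a mixture of gamma distributions. A univariate integral followed in Royen (2007b). For recent closed forms with bounded parents see Osan, Chu and Yu (2026).

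Let $X_1,\dots,X_n$, $n\ge2$, be independent with pdf $x^{\alpha-1}e^{-x}/\Gamma(\alpha)$, and put

$$Y=\sum_{i=1}^nX_i,\qquad Z=\sum_{i=1}^nX_i^2,\qquad U^2=Z/Y^2,\qquad Q_\vartheta=Z-\vartheta Y^2,\quad 0\le\vartheta\le 1/n. \tag{1}$$

The variables $U$ and $Y$ are independent, and $1/n\le U^2\le1$. The family $Q_\vartheta$ leads from $Z$ to $Q:=Q_{1/n}=(n-1)S^2$. Royen's series is a Taylor expansion in $\vartheta$.

A non-negative variable $V$ is a *generalized gamma convolution* (GGC, Thorin 1977) if it is a limit in law of sums of independent gamma variables with arbitrary orders and scales. Equivalently, its Laplace transform (L.t.) is

$$\mathcal E e^{-tV}=\exp\Big(-d\,t-\int_{(0,\infty)}\log(1+ct)\,\tau(dc)\Big) \tag{2}$$

with $d\ge0$ and a positive measure $\tau$. Two facts about this class will be used.

**(G1)** A GGC is self-decomposable, hence infinitely divisible and, by Yamazato (1978), unimodal.

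**(G2)** If $d=0$ and $\tau$ has total mass $\kappa\in(0,\infty)$, then $V$ has a pdf $x^{\kappa-1}h(x)$ with $h$ completely monotone. That is, its law is a scale mixture of gamma distributions of order $\kappa$ (Bondesson 1992, theorem 4.1.1).

The square of a gamma variable is a GGC (Bondesson 1992, chapter 5). So $Z$ is a GGC for all $\alpha$ and $n$. For a centred normal parent, subtracting the sample mean only removes one degree of freedom from a chi-square variable. This suggests the question treated here: *does the sum of squares of a gamma sample remain a gamma convolution after centring?*

For $n=2$ it does, since $S^2$ is then distributed as a product of two independent gamma variables. More generally, products of independent GGC variables are GGC (Bondesson 2015). For recent work on powers see Sjödin (2026) and Wang and Yin (2026). Such closure properties do not cover the dependent, negative cross terms of $S^2$ for $n\ge3$. The closest results appear to be those of Privault and Yang (2013), who showed that $aX_1+bX_1^2$ is a GGC for $a,b\ge0$, and of Ejsmont and Lehner (2017), who showed that the sample variance preserves infinite divisibility in *free* probability. For classical samples with $n\ge 3$, even the infinite divisibility of the exponential sample variance does not seem to have been considered.

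The answer, contained in theorems 3.1 and 4.1, is

$$S^2\text{ is a GGC for all }n\iff S^2\text{ is a GGC for infinitely many }n\iff\alpha\le1 .$$

Section 2 provides the main tool, a half-plane theorem for the L.t. of $Q_\vartheta$. Section 3 treats the orders $\alpha\le1$ and section 4 the orders $\alpha>1$. In particular, theorem 4.2 shows that the classical analogue of the result of Ejsmont and Lehner fails within the gamma family. The proofs are collected in the appendix.

Throughout, $\xi$ is a standard normal variable and $x_+=\max(x,0)$. The NIST Digital Library of Mathematical Functions is cited as DLMF.

## 2 The Laplace transform of the sample variance

With the parabolic cylinder function $D_{-\alpha}$ let

$$f(z)=\frac1{\Gamma(\alpha)}\int_0^\infty x^{\alpha-1}e^{-zx-x^2/2}\,dx=e^{z^2/4}D_{-\alpha}(z),\qquad g=zf-f'.$$

Integration by parts gives $f''=zf'+\alpha f$, and so

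$$f'=zf-g,\qquad g'=(1-\alpha)f. \tag{3}$$

For $0\le\vartheta<1/n$ and $k=0,\dots,n$ define

$$K_k(z)=K_k(z,\vartheta)=\mathcal E\,P_k(z+\sqrt\vartheta\,\xi),\qquad P_k=g^kf^{n-k}. \tag{4}$$

The function $f$ and its derivatives are $O(e^{(1+\varepsilon)|z|^2/2})$ for every $\varepsilon>0$. Hence the $K_k$ are jointly continuous and entire in $z$. For $\vartheta>0$ they are smooth solutions of

$$\partial K_k/\partial\vartheta=\tfrac12K_k''. \tag{5}$$

The Gaussian linearization of $Y^2$, as in Royen (2007b), gives $K_0(z)=\mathcal E\exp((1-z)Y-Q_\vartheta/2)$. By the independence of $U$ and $Y$,

$$K_0(z)=\frac1{\Gamma(\alpha n)}\int_0^\infty y^{\alpha n-1}e^{-zy}\,\mathcal E e^{-(U^2-\vartheta)y^2/2}\,dy. \tag{6}$$

For $\operatorname{Re}z>0$ this formula defines $K_0$ also at $\vartheta=1/n$. A change of scale yields

$$\mathcal E\exp(-sY-tQ_\vartheta/2)=t^{-\alpha n/2}K_0\big((1+s)/\sqrt t\,\big),\qquad s\ge0,\ t>0. \tag{7}$$

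By (3) we have $P_k'=k(1-\alpha)P_{k-1}+(n-k)(zP_k-P_{k+1})$. By Gaussian integration by parts, the averaging in (4) turns $zP_k$ into $zK_k+\vartheta K_k'$. This leads to the closed tridiagonal system

$$K_k'=a_kK_{k-1}+b_k\,(zK_k-K_{k+1}),\qquad a_k=\frac{k(1-\alpha)}{1-(n-k)\vartheta},\quad b_k=\frac{n-k}{1-(n-k)\vartheta}. \tag{8}$$

Here $a_0=0$ and $b_0>b_1>\dots>b_n=0$. The condition $\alpha\le1$ enters the following theorem only through $a_k\ge0$.

**Theorem 2.1.** *Let $0<\alpha\le1$ and $\operatorname{Re}z>0$. If $0\le\vartheta<1/n$, then*

$$\operatorname{Re}\big(K_{k+1}(z)\overline{K_k(z)}\big)>0,\qquad k=0,\dots,n-1. \tag{9}$$

*If $0\le\vartheta\le1/n$, then*

$$K_0(z)\ne0\qquad\text{and}\qquad\operatorname{Re}\big(-K_0'(z)/K_0(z)\big)\ge0. \tag{10}$$

**Remarks:** The function $K_0$ is the partition function of a mean field ferromagnet, and (10) resembles a Lee–Yang theorem. However, the logarithmic derivative has the opposite sign to that in the setting of Lieb and Sokal (1981). The proof borrows the tracking of zeros under the heat flow, including their splitting by Hermite polynomials, from work on the de Bruijn–Newman constant (Csordas, Smith and Varga 1994, Polymath 2019). The use of the sign pattern in (8) was suggested by the theory of cooperative tridiagonal systems (Smillie 1984).

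## 3 The distribution of the sample variance for $\alpha\le1$

Inequality (10) leads to a representation of the joint L.t., by the Pick function method of Thorin and Bondesson.

**Theorem 3.1.** *Let $0<\alpha\le1$, $n\ge2$ and $0\le\vartheta\le1/n$. There is a positive measure $\Pi$ on $[0,\infty)$ with total mass $\alpha n/2$ such that*

$$\mathcal E\exp(-sY-tQ_\vartheta)=\exp\Big(-\int\log\big((1+s)^2+tv\big)\,\Pi(dv)\Big),\qquad s,t\ge0. \tag{11}$$

*Consequently $a\bar X+bS^2$ is a GGC for all $a,b\ge0$. In particular $S^2$ is infinitely divisible, self-decomposable and unimodal. In its representation (2) one has $d=0$, and $\tau$ has total mass*

$$\kappa=\tfrac12\min(\alpha n,\,n-1).$$

**Remarks:** By (G2) the law of $S^2$ is also a scale mixture of gamma distributions of order $\kappa$. For $1-1/n\le\alpha\le1$ the total order $\kappa$ corresponds to the $n-1$ degrees of freedom of normal theory, which are now spread over different scales.

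## 4 The distribution of the sample variance for $\alpha>1$

Put $\beta=\alpha-1>0$ and $N=\beta n$. Let $\theta$ be uniformly distributed on the unit sphere of the hyperplane $\sum\theta_i=0$. In the cylindrical coordinates $x_i=y/n+\sqrt{2x}\,\theta_i$, the pdf of $Q/2$ is seen to be a constant multiple of $x^{(n-3)/2}h(x)$, where

$$h(x)=\int_0^\infty y^Ne^{-y}\,\omega(n^2x/y^2)\,dy,\qquad \omega(s)=\mathcal E\prod_{i=1}^n\big(1+\sqrt{2s}\,\theta_i\big)_+^{\beta}. \tag{12}$$

For integer $\alpha$ the Taylor coefficients of $\omega$ are, up to normalization, the coefficients in theorem 3.1 of Royen (2007a). The first few of them already obstruct complete monotonicity, also for non-integer orders.

**Theorem 4.1.** *Let $n\ge4$ and $\alpha>1+3/n$, or let $n=3$ and $\alpha>8/3$. Then $h$ is not completely monotone, and the law of $S^2$ is neither a scale mixture of $\chi^2_{n-1}$ distributions nor a GGC.*

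Infinite divisibility is a much weaker property, but it is also lost immediately above $\alpha=1$.

**Theorem 4.2.** *For every $\alpha\in(1,5/2)$ there is an $n_0(\alpha)$ such that $S^2$ is not infinitely divisible for any $n\ge n_0(\alpha)$.*

**Remarks:** Thus the sample variance is infinitely divisible for every $n$ under the parent density $e^{-x}$, but only for finitely many $n$ under $xe^{-x}$. The proof gives no value for $n_0(\alpha)$. Two finer questions are not decided here: the GGC property for a fixed $n\ge3$ in the gap between theorems 3.1 and 4.1, and infinite divisibility for $n\ge3$ and $\alpha\ge5/2$. The bound $5/2$ is not claimed to be sharp.

## Appendix

**Lemma A.1.** *If $\operatorname{Re}z>0$, then $\operatorname{Re}\big(g(z)\overline{f(z)}\big)>0$.*

*Proof.* Let $x=\operatorname{Re}z$ and

$$F_a(z)=\int_0^\infty y^{a-1}e^{-zy-y^2/2}dy,\qquad I_a=\operatorname{Re}\big(F_a(z)\overline{F_{a+1}(z)}\big)/\Gamma(a).$$

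The recursion $aF_a=zF_{a+1}+F_{a+2}$ gives

$$I_a=x\,|F_{a+1}(z)|^2/\Gamma(a+1)+I_{a+1}.$$

By the duplication formula, $F_a(0)F_{a+1}(0)=\sqrt{\pi/2}\;\Gamma(a)$. Hence

$$|I_a|\le\sqrt{\pi/2}\;F_a(x)/F_a(0)=\sqrt{\pi/2}\;\mathcal Ee^{-x\chi_a}\to0\qquad(a\to\infty),$$

where $\chi_a$ is a chi variable with $a$ degrees of freedom. Thus all $I_a\ge0$. Taking $a=\alpha$ we obtain $\operatorname{Re}(-f'\bar f)\ge x|f'|^2/\alpha$, and so $\operatorname{Re}(g\bar f)\ge x(|f|^2+|f'|^2/\alpha)$. This is positive, since a non-trivial solution of $f''=zf'+\alpha f$ has no double zero. $\square$

**Lemma A.2.** *As $z\to\infty$ in $\operatorname{Re}z\ge0$, uniformly in $0\le\vartheta<1/n$,*

$$K_k(z)=z^{k-\alpha n}\big(1+O(|z|^{-2})\big),\qquad k=0,\dots,n.$$

*Proof.* For $0\le\pm\arg z\le3\pi/5$ turn the path in (6) to $\arg y=\mp\pi/5$. Then $|\arg(zy)|\le2\pi/5$, and the expectation in (6) differs from 1 by at most $|y|^2/2$. This proves the assertion for $k=0$ in $|\arg z|\le3\pi/5$. By (8),

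$$K_{k+1}=zK_k+(a_k/b_k)K_{k-1}-K_k'/b_k,\qquad k<n,$$

with coefficients bounded in $\vartheta$. The lemma follows by induction, with Cauchy's estimate for $K_k'$ and a slight shrinking of the sector at each step. $\square$

***Proof of theorem 2.1.*** Fix $\sigma>0$. Let $D=\{\operatorname{Re}z\ge\sigma\}$, with boundary line $\ell$, and put $\rho_k=K_{k+1}/K_k$. By lemma A.1, (9) holds on $D$ for $\vartheta=0$. By lemma A.2,

$$\rho_k(z)=z+O(1/|z|), \tag{A.1}$$

so (9) holds for all $\vartheta<1/n$ outside a fixed compact subset of $D$.

Suppose that (9) fails somewhere on $D$. Then there is a smallest value $\vartheta^*\in(0,1/n)$ for which it fails. Until the end of step 4, functions are taken at $\vartheta^*$ unless indicated otherwise.

By Hurwitz's theorem no $K_k$ vanishes in the interior of $D$. There $\operatorname{Re}\rho_k\ge0$ by continuity, and hence $\operatorname{Re}\rho_k>0$, since $\rho_k$ is not constant. So the failure occurs at a point $z_0\in\ell$.

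If a meromorphic function behaves like $c(z-z_0)^m$ at $z_0$, with $c\ne0$, and has positive real part to the right of $\ell$, then $|m|\le1$, and $c>0$ if $m=\pm1$. Therefore all zeros and poles of $K_{k\pm1}/K_k$ on $\ell$ are simple, and the residues at the poles are positive. On $\ell$ define

$$A_k=\operatorname{Re}\frac{K_{k-1}}{K_k}\ge0,\qquad B_k=\operatorname{Re}\frac{K_{k+1}}{K_k}\ge0,\qquad\lambda_k=\operatorname{Re}\frac{K_k'}{K_k},$$

with $A_0=B_n=0$. The principal part at a pole on $\ell$ is purely imaginary along $\ell$. So these functions extend continuously to all of $\ell$, the value at a pole being the real part of the constant Laurent coefficient. By (8),

$$\lambda_k=b_k\sigma+a_kA_k-b_kB_k\qquad\text{on }\ell. \tag{A.2}$$

From now on $A_k,B_k,\lambda_k$ are evaluated at $z_0$, and $m_k\ge0$ is the order of $K_k$ at $z_0$.

*Step 1: $m_n\le1$, and $\lambda_n\le0$ if $m_n=1$.* With $m=m_n$, Taylor's formula and (5) give

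$$K_n(z_0+\varepsilon w,\vartheta^*-\varepsilon^2)=\frac{K_n^{(m)}(z_0)}{m!}\,\varepsilon^m\big(\mathrm{He}_m(w)+o(1)\big),\qquad\varepsilon\downarrow0,$$

locally uniformly in $w$. For $m\ge2$ the Hermite polynomial $\mathrm{He}_m$ has a positive zero. By Hurwitz's theorem, $K_n(\cdot,\vartheta)$ would then have a zero in $D$ for some $\vartheta<\vartheta^*$, which is impossible.

For $m=1$ the zero moves on a smooth curve $z(\vartheta)$ with $z(\vartheta^*)=z_0$, and $\operatorname{Re}z(\vartheta)<\sigma$ for $\vartheta<\vartheta^*$. By (5),

$$0\le\operatorname{Re}z'(\vartheta^*)=-\operatorname{Re}\frac{K_n''(z_0)}{2K_n'(z_0)}=-\lambda_n .$$

*Step 2: all $m_k\le1$, and no two consecutive $K_k$ vanish at $z_0$.* Let $p_k,q_k\ge0$ be the residues of $K_{k-1}/K_k$ and $K_{k+1}/K_k$ at $z_0$, with $p_0=q_n=0$. Dividing (8) by $K_k$ and taking residues gives

$$m_k=a_kp_k-b_kq_k. \tag{A.3}$$

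Thus $m_k\ge1$ forces $k\ge1$ and $p_k>0$, that is, $m_k=m_{k-1}+1$. If $m_j\ge2$ for some $j<n$, then $m_{j+1}\ge m_j-1\ge1$, and so $m_{j+1}=m_j+1$. Repetition gives $m_n\ge2$, contrary to step 1. Hence all $m_k\le1$, and $m_k=1$ implies $m_{k-1}=0$.

*Step 3: no $K_k$ vanishes at $z_0$.* Suppose that $m_k=1$, so that $k\ge1$, and put

$$\mu=\lambda_k-b_k\sigma=a_kA_k-b_kB_k.$$

If $K_{k-1}/K_k=p_k/(z-z_0)+c+\cdots$, then its logarithmic derivative is $-1/(z-z_0)+c/p_k+\cdots$. Hence $\lambda_{k-1}-\lambda_k=A_k/p_k$. Since $B_{k-1}=0$, (A.2) gives $\lambda_{k-1}\ge b_{k-1}\sigma>b_k\sigma$. Therefore

$$A_k>-\mu p_k. \tag{A.4}$$

If $k=n$, then $a_np_n=1$ by (A.3), and $\mu=a_nA_n>-\mu$. Thus $\lambda_n=\mu>0$, contrary to step 1.

If $k<n$, then $q_k>0$ by step 2, and in the same way $\lambda_{k+1}-\lambda_k=B_k/q_k$. Since $A_{k+1}=0$, (A.2) gives $\lambda_{k+1}\le b_{k+1}\sigma<b_k\sigma$. Therefore

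$$0\le B_k<-\mu q_k, \tag{A.5}$$

and in particular $\mu<0$. But (A.3), (A.4) and (A.5) imply

$$\mu=a_kA_k-b_kB_k>-\mu\,(a_kp_k-b_kq_k)=-\mu>0,$$

a contradiction.

*Step 4.* The only remaining possibility is that some $\rho_k(z_0)$ is finite, non-zero and purely imaginary. Then $\operatorname{Re}\rho_k$ has a minimum along $\ell$ at $z_0$, so $\rho_k'(z_0)$ is real. Hence

$$\lambda_{k+1}-\lambda_k=\operatorname{Re}\big(\rho_k'(z_0)/\rho_k(z_0)\big)=0.$$

However, $B_k=A_{k+1}=0$, and (A.2) gives $\lambda_k\ge b_k\sigma>b_{k+1}\sigma\ge\lambda_{k+1}$. So $\vartheta^*$ does not exist. Since $\sigma>0$ was arbitrary, (9) is proved.

Now let $\vartheta<1/n$. The function $\rho_0(z)-z$ is analytic on $D$, has real part $>-\sigma$ on $\ell$, and tends to 0 at infinity by (A.1). By the minimum principle its real part is $\ge-\sigma$ on $D$. Letting $\sigma\downarrow0$ proves (10), because $-K_0'/K_0=b_0(\rho_0-z)$ by (8).

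As $\vartheta\uparrow1/n$, the integral (6) converges locally uniformly on $\operatorname{Re}z>0$, and its limit is positive for $z>0$. Hurwitz's theorem extends (10) to $\vartheta=1/n$. $\square$

***Proof of theorem 3.1.*** By (10), $u=-K_0'/K_0$ is analytic with non-negative real part on $\operatorname{Re}z>0$. By (6), $zu(z)\to\alpha n$ as $z\to+\infty$. By Nevanlinna's theorem (Akhiezer 1965, chapter 3), a function with these properties has the form

$$u(z)=\int_{\mathbb R}\frac{\nu(dy)}{z-iy}$$

with a positive measure $\nu$ of total mass $\alpha n$. For real $z>0$ we take real parts and find

$$\frac d{dz}\log\big(z^{\alpha n}K_0(z)\big)=\int\frac{y^2}{z(z^2+y^2)}\,\nu(dy).$$

Since $z^{\alpha n}K_0(z)\to1$ as $z\to+\infty$, integration gives

$$K_0(z)=\exp\Big(-\frac12\int\log(z^2+y^2)\,\nu(dy)\Big).$$

Together with (7) this is (11), where $\Pi$ is the image of $\nu/2$ under $v=2y^2$.

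For $a,b,v\ge0$ we have $(1+at)^2+btv=(1+c_1t)(1+c_2t)$, where $c_1c_2=a^2$ and $c_1+c_2=2a+bv\ge2a$. So $c_1,c_2$ are real and non-negative. By (11) the L.t. of $aY+bQ_\vartheta$ is therefore of the form (2) with $d=0$, and (G1) applies.

It remains to find the total mass of $\tau$ for $Q$. It equals the limit of $-\log\mathcal Ee^{-tQ}/\log t$ as $t\to\infty$. Since $\Gamma(p)\,\mathcal EQ^{-p}=\int_0^\infty t^{p-1}\mathcal Ee^{-tQ}dt$, this limit is $\sup\{p:\mathcal EQ^{-p}<\infty\}$.

Now $nQ=Y^2\tan^2\Phi$, where $\Phi$ is the angle between $(X_1,\dots,X_n)$ and $(1,\dots,1)$. This angle is independent of $Y$, and $\Pr\{\tan\Phi\le t\}\sim Ct^{n-1}$ as $t\downarrow0$, with $C>0$ (Royen 2007a, lemma A.2). Hence $\mathcal EQ^{-p}$ is finite exactly for $2p<\min(\alpha n,n-1)$. $\square$

***Proof of theorem 4.1.*** The inequality between the arithmetic and geometric means gives $0\le\omega\le1$. So $h$ is bounded with $h(0+)>0$, and $\mathcal Ee^{-tQ}\sim Ct^{-(n-1)/2}$ as $t\to\infty$. If $Q$ were a GGC, it would have $d=0$ and total mass $(n-1)/2$, and $h$ would be completely monotone by (G2). The same conclusion holds for a scale mixture of $\chi^2_{n-1}$ distributions. It thus suffices to refute

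$$h(x)=\int_{[0,\infty)}e^{-n^2xu}\,\eta(du),\qquad\eta\ge0. \tag{A.6}$$

Since $\theta$ and $-\theta$ have the same law, $\omega$ has a convergent expansion $\sum\omega_j(-s)^j/j!$ near $s=0$. The remainder after the term of degree $J$, divided by $s^J$, is bounded on $(0,\infty)$ and tends to 0 at 0. If $N>2J-1$, dominated convergence in (12) gives

$$h(x)=\sum_{j=0}^JM_j\frac{(-n^2x)^j}{j!}+o(x^J),\qquad M_j=\omega_j\,\Gamma(N+1-2j).$$

Under (A.6), monotone convergence shows successively that $M_j=\int u^j\eta(du)$ for $j\le J$. These moments are positive, since $h$ is not constant. By the Cauchy–Schwarz inequality the ratios

$$r_j=\frac{nM_j}{M_{j-1}}=\frac{n\,\omega_j}{\omega_{j-1}(N+2-2j)(N+1-2j)},\qquad 1\le j\le J,$$

are then non-decreasing.

Put $\pi_k=\sum\theta_i^k$, so that $\pi_1=0$ and $\pi_2=1$. The classical moments of the kurtosis and skewness of a normal sample (Fisher 1930) are equivalent to

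$$\mathcal E\pi_4=\frac{3(n-1)}{n(n+1)},\qquad\mathcal E\pi_3^2=\frac{6(n-2)}{n(n+1)(n+3)}.$$

From $\sum\log(1+\sqrt{2s}\,\theta_i)=-s+(2s)^{3/2}\pi_3/3-s^2\pi_4+\cdots$ we obtain $\omega_1=\beta$ and $\omega_2=\beta^2-2\beta\,\mathcal E\pi_4$. The hypotheses imply $N>3$, and so

$$r_1=\frac1{N-1},\qquad r_2=\frac{N-6(n-1)/(n+1)}{(N-2)(N-3)}.$$

The inequality $r_1\le r_2$ is equivalent to $(5-n)N\ge6$. This is false for all $n\ge5$.

For $n=4$ it forces $N\ge6$, so $J=3$ is admissible. Here

$$\prod(1+\sqrt{2s}\,\theta_i)=1-s+(2s)^{3/2}\pi_3/3+s^2(\tfrac12-\pi_4),$$

and consequently

$$\omega(s)=(1-s)^\beta+\frac\beta{20}s^2(1-s)^{\beta-1}+\frac{4\beta(\beta-1)}{105}s^3+O(s^4).$$

Thus $\omega_2=\beta(\beta-\frac9{10})$ and $\omega_3=\beta(\beta-1)(\beta-\frac{27}{14})$. This gives the contradiction

$$r_3=\frac{N-54/7}{(N-18/5)(N-5)}<\frac1{N-1}=r_1 .$$

For $n=3$ we have $N>5$ by hypothesis. The product is $1-s+(2s)^{3/2}\pi_3/3$, and

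$$\omega(s)=(1-s)^\beta+\frac{\beta(\beta-1)}{27}s^3(1-s)^{\beta-2}+O(s^6).$$

Thus $\omega_2=\beta(\beta-1)$, $\omega_3=\omega_2(\beta-\frac{20}9)$ and $\omega_4=\omega_2(\beta-2)(\beta-\frac{35}9)$. The inequality

$$r_2=\frac1{N-2}\le r_3=\frac{N-20/3}{(N-4)(N-5)}$$

forces $N\ge20$. Then $J=4$ is admissible, and we reach the contradiction

$$r_4=\frac{N-35/3}{(N-20/3)(N-7)}<\frac1{N-2}=r_2.\qquad\square$$

***Proof of theorem 4.2.*** The identity $\sum(X_i-m)^2=Q+n(m-\bar X)^2$ gives

$$\mathcal Ee^{-tQ/2}=\sqrt{\frac{nt}{2\pi}}\int_{\mathbb R}\phi_t(m)^n\,dm,\qquad\phi_t(m)=\mathcal Ee^{-t(X_1-m)^2/2},$$

which is formula (4) of Royen (2007b). The function $\phi_t$ is continuous, integrable and vanishes at infinity. Hence, for every $t>0$,

$$\frac1n\log\mathcal Ee^{-tQ/2}\to\Lambda(t):=\max_m\log\phi_t(m)\qquad(n\to\infty).$$

Suppose that $Q$ is infinitely divisible for infinitely many $n$. Then $-\Lambda$ is a finite pointwise limit of Bernstein functions. Such a limit is a Bernstein function and extends analytically to $\operatorname{Re}t>0$ (Schilling, Song and Vondraček 2012, chapter 3). We show that this is impossible.

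Let

$$H(w)=\frac1{\sqrt{2\pi}}\int_0^\infty x^\beta e^{-(x-w)^2/2}dx=\frac{\Gamma(\alpha)}{\sqrt{2\pi}}\,e^{-w^2/4}D_{-\alpha}(-w),\qquad q=H'/H.$$

On the real line $q>0$, and $H$ is log-concave as a convolution of log-concave functions. With $t=s^{-2}$ and $m=s(w+s)$ we have

$$\phi_t(m)=\frac{\sqrt{2\pi}}{\Gamma(\alpha)}\,s^\alpha e^{-s^2/2}\,e^{-sw}H(w).$$

Therefore $\Psi(s)=\max_w(\log H(w)-sw)$ extends analytically to $|\arg s|<\pi/4$. For real $w$ and $s=q(w)$ the maximum is attained at $w$, so

$$\Psi'(q(w))=-w. \tag{A.7}$$

This identity persists on every domain which contains a real interval and on which $q$ is analytic with $|\arg q|<\pi/4$. By differentiation, $q'$ has no zero on such a domain. We now construct one on which it does.

The connection formulas and asymptotic expansions of the parabolic cylinder functions (DLMF §§12.2(v), 12.9(i)) give, for $-\pi/8\le\arg w\le3\pi/8$,

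$$H(w)=w^\beta R_1(w)+\frac{\Gamma(\alpha)e^{i\pi\alpha}}{\sqrt{2\pi}}\,w^{-\alpha}e^{-w^2/2}R_2(w). \tag{A.8}$$

Here $R_1,R_2$ are analytic and have asymptotic power series in $w^{-2}$ with leading term 1, which may be differentiated termwise. Put

$$\zeta=w^2/2,\qquad\gamma=5/2-\alpha>0,\qquad E(\zeta)=\zeta^\gamma e^{-\zeta}.$$

If $w\to\infty$ in this sector while $E(\zeta)$ stays bounded, then (A.8) yields

$$H=w^\beta\Big(1+\frac{d_1}\zeta+O(|\zeta|^{-2})\Big),\qquad H'=\beta w^{\beta-1}\Big(1+\frac{d_2+d_3E(\zeta)}\zeta+O(|\zeta|^{-2})\Big),$$

where the $d_i$ depend only on $\alpha$, and $d_3\ne0$. Consequently

$$T(\zeta):=\frac{\beta^2}{2q(w)^2}=\zeta+c_0+c_1E(\zeta)+O(1/|\zeta|),\qquad c_1=-2d_3\ne0. \tag{A.9}$$

With $A=2+\big|\log|c_1|\big|$ and a large $R$ let

$$\Omega=\big\{\zeta:\ \operatorname{Im}\zeta>-1,\ \ \operatorname{Re}\zeta>R,\ \ \operatorname{Re}\zeta>\gamma\log(2+\operatorname{Im}\zeta)-A\big\}.$$

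This set is open and connected, and it contains a real half-line. On it $E$ is bounded, uniformly in $R\ge1$. So for large $R$ the function $q(\sqrt{2\zeta})$ is analytic and non-zero on $\Omega$, and $\operatorname{Re}T>0$ there by (A.9). Since $q>0$ on the real line, connectedness gives $|\arg q|<\pi/4$ on $\Omega$. By (A.7), $T'$ has no zero in $\Omega$.

On the other hand, let $\zeta_j=2\pi ij+\gamma\log(2\pi ij)+\log c_1$. For large integers $j$ the disc $|\zeta-\zeta_j|\le1$ lies in $\Omega$, by the choice of $A$ and because $\gamma>0$. By (A.9),

$$T(\zeta_j+v)-\zeta_j-c_0\to v+e^{-v}\qquad(j\to\infty),$$

uniformly for $|v|\le1$. The derivative $1-e^{-v}$ of the limit has an isolated zero at $v=0$. By Hurwitz's theorem $T'$ has a zero near $\zeta_j$ for all large $j$. This contradiction proves the theorem. $\square$

## References

Akhiezer, N.I. (1965) *The Classical Moment Problem*. Oliver & Boyd, Edinburgh.

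Bondesson, L. (1992) *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Lecture Notes in Statistics 76, Springer, New York.

Bondesson, L. (2015) A class of probability distributions that is closed with respect to addition as well as multiplication of independent random variables. *J. Theoret. Probab.* 28, 1063–1081.

Craig, C.C. (1929) Sampling when the parent population is of Pearson's type III. *Biometrika* 21, 287–293.

Csordas, G., Smith, W. and Varga, R.S. (1994) Lehmer pairs of zeros, the de Bruijn–Newman constant Λ, and the Riemann hypothesis. *Constr. Approx.* 10, 107–129.

Ejsmont, W. and Lehner, F. (2017) Sample variance in free probability. *J. Funct. Anal.* 273; arXiv:1607.06586.

Fisher, R.A. (1930) The moments of the distribution for normal samples of measures of departure from normality. *Proc. Roy. Soc. London A* 130, 16–28.

Lieb, E.H. and Sokal, A.D. (1981) A general Lee–Yang theorem for one-component and multicomponent ferromagnets. *Comm. Math. Phys.* 80, 153–179.

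*NIST Digital Library of Mathematical Functions*, chapter 12, dlmf.nist.gov.

Osan, R., Chu, K.T. and Yu, R. (2026) Closed forms and open obstructions: the sample variance of three observations. arXiv:2609.25333.

Pearson, E.S. (1929) Note on Dr. Craig's paper. *Biometrika* 21, 294–302.

Polymath, D.H.J. (2019) Effective approximation of heat flow evolution of the Riemann ξ function, and a new upper bound for the de Bruijn–Newman constant. *Res. Math. Sci.* 6, paper 31.

Privault, N. and Yang, D. (2013) Infinite divisibility of interpolated gamma powers. *J. Math. Anal. Appl.* 405, 373–387.

Royen, T. (2007a) Exact distribution of the sample variance from a gamma parent distribution. arXiv:0704.1415.

Royen, T. (2007b) On the Laplace transform of some quadratic forms and the exact distribution of the sample variance from a gamma or uniform parent distribution. arXiv:0710.5749.

Schilling, R.L., Song, R. and Vondraček, Z. (2012) *Bernstein Functions*, 2nd ed. De Gruyter, Berlin.

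Sjödin, T. (2026) The power problem for generalized gamma convolutions (GGC) and related questions. arXiv:2601.04038.

Smillie, J. (1984) Competitive and cooperative tridiagonal systems of differential equations. *SIAM J. Math. Anal.* 15, 530–534.

Thorin, O. (1977) On the infinite divisibility of the lognormal distribution. *Scand. Actuar. J.* 1977, 121–148.

Wang, M. and Yin, S. (2026) Powers of generalized gamma convolutions. arXiv:2609.26558.

Yamazato, M. (1978) Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6, 523–531.
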